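# Selective Polyspectra: A Completeness Criterion for Homogeneous and Non-Homogeneous Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective bispectrum keeps about one cubic invariant per signal coefficient and still determines a generic signal up to symmetry. Such descriptors have been constructed one domain at a time, recently for images on the disk. We prove an existence criterion that covers every compact connected Lie group, every compact irreducible semialgebraic domain, and every order $k\ge3$. It compares two integers, $D$ and $\gamma$, computed from the stabilizer of $k-1$ generic points. If $D>\gamma$, then at every sufficiently large bandlimit $L$, a generic signal with $m$ coefficients is determined by $m+O(1)$ invariants of order at most $k$. Inversion consists of a seed problem of fixed size followed by linear solves. If $D<\gamma$, even the full set of invariants fails. Whenever $D\le\gamma$, the number of channels needed for completeness is $L^{(\gamma-D)/(k-1)}$, up to a logarithmic factor. In particular, the bispectrum is complete on the $d$-dimensional ball exactly when $d\le5$, and in general the required order is $\sqrt{2d}+O(1)$.

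## 1 Introduction

The bispectrum of a periodic signal is unchanged by translation, and a generic signal can be rebuilt from it one frequency at a time [2]. The rebuilding uses only one bispectrum coefficient per Fourier coefficient. A small selection of invariants therefore loses nothing except the translation.

Myers Lantow and Miolane [1] obtained the same conclusion for rotations of images. Their selective disk bispectrum is a linear-size subset of the disk bispectrum of Zhao and Singer [5], with an explicit inversion. Their result is notable because rotations do not act transitively on the disk. Their survey of bispectra also lists no inversion for general homogeneous spaces.

This raises a basic question: **on which domains does a complete, linear-size, invertible bispectrum exist, and which order should replace it when it does not?**

Three obstacles stand in the way. First, the scalar divisions used on the disk become large linear systems whose entries involve Clebsch–Gordan coefficients. Second, the recursion may have no starting point, since low frequencies need not be determined by their own invariants. Third, having far more equations than unknowns turns out not to be enough.

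**Contributions.**

- **A criterion for completeness (main contribution).** We attach integers $D$ and $\gamma$ to a group, a domain and an order. At large bandlimit, the invariants of that order are complete if $D>\gamma$ and incomplete if $D<\gamma$.
- **Selection and inversion.** When $D>\gamma$, a selection of $m+O(1)$ coefficients is complete and can be inverted. This size is optimal up to an additive constant.
- **The number of channels.** When $D\le\gamma$, we determine how many channels give completeness, up to a factor $\log L$.
- **Balls, spheres and multi-reference alignment.** We evaluate the criterion in every dimension. We also answer a question of Bendory, Edidin, Katz and Kreymer [8]: boundedly many spherical shells suffice for the $SO(d)$ bispectrum exactly when $d\le4$.

## 2 Background

**Domains and Signals.** Let $G\subset SO(N)$ be a nontrivial closed connected group. A *domain* is a compact, $G$-invariant, semialgebraic set $X$ that spans $\mathbb R^N$ and has irreducible Zariski closure. Examples include disks, balls, homogeneous spaces $G/K$ embedded as orbits, and products of these. Fix a finite invariant measure $\mu$ with support $X$.

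Let $R$ be the ring of complex polynomial functions on $X$. It is an integral domain. Let $R_L$ consist of the functions of degree at most $L$. A *signal* of bandlimit $L$ with $c$ channels is a real element $f\in R_L^{\oplus c}$. It has $m=c\dim R_L$ real coefficients. We take $c=1$ unless stated otherwise.

We identify $f$ with the functional $f(p)=\int fp\,d\mu$, applied channel by channel. *Generic* means outside a proper algebraic subset.

**Polyspectra.** Each $G$-invariant tensor $P\in(R_L^{\oplus c})^{\otimes j}$ defines a coefficient

$$b_P(f)=f^{\otimes j}(P).$$

The *polyspectrum of order $k$* consists of all $b_P$ with $j\le k$. It carries the same information as the moments $\int_G(g\cdot f)^{\otimes j}dg$ for $j\le k$. For $k=3$ we call it the bispectrum, with the lower orders included.

**Types.** The irreducible complex representations $V_\pi$ of $G$ are indexed by highest weights $\pi$, which we call *types*. Write $d_\pi=\dim V_\pi$, and write $\pi^*$ for the dual type. A type *occurs in degree $L$* if $V_\pi$ embeds in $R_L$. Occurring types are closed under addition and duality. On the disk they are the angular frequencies.

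**The Unavoidable Ambiguity.** Following Wielandt [13], define the *$k$-closure* of $G$ by

$$\Gamma=\{a\in O(N): (ax_1,\dots,ax_k)\in G\cdot(x_1,\dots,x_k)\text{ for all }x_1,\dots,x_k\in X\}.$$

This compact group maps each $G$-orbit in $X$ isometrically to itself, so it preserves $\mu$. Hence $f$ and $f\circ a^{-1}$ have the same polyspectrum of order $k$ for every $a\in\Gamma$.

If some $k-1$ points have trivial common stabilizer, then $\Gamma=G$. For $SO(d)$ on the ball or sphere, $\Gamma=SO(d)$ when $k\ge d$, and $\Gamma=O(d)$ when $k<d$.

A set of coefficients is *complete* if, for generic $f$, every signal with the same values of these coefficients lies in $\Gamma f$.

## 3 Related Works

| Domain | Order | Guarantee |
|---|---|---|
| Circle and tori [2] | 3 | Recursive inversion |
| The group $G$ [3, 4, 7] | 3 | Complete; selective for several finite groups |
| Disk [1] | 3 | Selective, with explicit inversion |
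| $S^2$, $L\ge10$ [10] | 3 | Finitely many candidate orbits |
| Shells in $\mathbb R^d$ [8] | 3 | Complete with $O(L^{d-3})$ shells |
| Every domain, large $L$ (this paper) | Any $k\ge3$ | Criterion, selection and inversion |

**Bispectra on Groups.** Kakarala [3] proved completeness on $X=G$ for signals with nonsingular Fourier matrices, using Tannaka–Krein duality. Edidin and Satriano [7] treated bandlimited signals on classical groups. These arguments need $d_\pi$ copies of each type, which most domains do not supply.

**Bispectra on Other Domains.** Bandeira et al. [6] related orbit recovery to fields of invariants and proposed frequency marching for $SO(3)$. Liu and Moitra [9] analyzed marching on $S^2$ when the low frequencies are given. Mathe et al. [11] proposed an augmented selective spherical bispectrum and conjectured its completeness. Bendory et al. [8] start the recursion with several shells, and ask whether boundedly many suffice for $d>3$.

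**Borrowed Tools.** Lemma 4 adapts the mean-zero expansion used in quantum decoupling and convex splitting [15, 16]. Lemma 5 uses strong subadditivity of entropy [14] and the connectivity argument behind Markov bases [17]. Spanning a representation by translates of a subspace is studied in [18]. Steps 3 and 4 of Appendix C are in the spirit of Kakarala's duality argument.

## 4 Theory: Selective Polyspectra and Their Inversion

Fix $k\ge3$ and put $n=k-1$. All constants may depend on $G$, $X$ and $k$. The proofs are in Appendices A–D.

A compact linear action has finitely many conjugacy classes of stabilizers. Let $H$ be a stabilizer whose class occurs on a Zariski-dense subset of $X^n$. Put $r_\pi=\dim V_\pi^H$.

**Definition 1 (Configuration Dimension and Deficiency).** Set

$$D=n\dim X-\dim G+\dim H,\qquad \gamma=\max_{\pi\text{ occurring}}\gamma(\pi),\qquad \gamma(\pi)=\lim_{t\to\infty}\frac{\log(d_{t\pi}/r_{t\pi})}{\log t}.$$

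The number $D$ is the dimension of $X^n/G$. It is at least $1$, because $|x_1-x_2|^2$ is a nonconstant invariant. Each $\gamma(\pi)$ is a nonnegative integer, as shown before Lemma 3.

A component of type $\pi$ has $d_\pi$ unknowns, and about $L^Dr_\pi$ coefficients depend linearly on it. Thus $D-\gamma$ measures the surplus of equations for the worst type.

**Theorem 1 (Complete Invariance and Inversion).** *Suppose $D>\gamma$. There is an $L_0$ such that, for every $L\ge L_0$, some selection of $m+O(1)$ real coefficients of order at most $k$ is complete. The selections are nested in $L$. A generic signal is recovered up to $\Gamma$ as follows.*

1. *Find any signal of bandlimit $L_0$ with the given polyspectrum at that bandlimit.*
2. *For $\ell=L_0+1,\dots,L$, solve a nonsingular square system*
$$J_\ell(f_{\le\ell-1})\,f_\ell=y_\ell.$$
*Here $f_\ell$ is the component in $R_\ell\ominus R_{\ell-1}$, and $y_\ell$ lists the coefficients selected in degree $\ell$.*

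The first step is a polynomial system whose size does not depend on $L$. Afterwards each unknown costs exactly one invariant, as on the disk. By the constant rank theorem, no complete selection has fewer than $m-\dim\Gamma$ entries.

**Theorem 2 (Converse and Number of Channels).** *Suppose $D\le\gamma$, and put $\kappa=(\gamma-D)/(k-1)$. There is a constant $C$ such that the following hold for all large $L$.*

*(a) If $c\le L^\kappa/C$, a generic signal shares its full polyspectrum of order $k$ with infinitely many $\Gamma$-inequivalent signals.*

*(b) If $c\ge CL^\kappa\log L$, some selection of $m+O(1)$ coefficients is complete. It is inverted by a fixed seed problem followed by linear solves.*

In particular, when $D<\gamma$, no bounded number of channels suffices.

**Corollary 1 (Finite Stabilizers).** *If some pair of points of $X$ has finite stabilizer, then $X$ has a complete selective bispectrum at every large bandlimit. This holds for every domain of a torus, of $SO(3)$, and of $SU(2)$.*

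The proof of Theorem 1 has two parts. We first show that a surplus of equations forces full rank. Strong subadditivity replaces any explicit knowledge of Clebsch–Gordan coefficients.

We then solve the starting problem from above. Since each new frequency is determined by the earlier ones, the ambiguity cannot grow with $L$, and so it stabilizes. An ambiguity that survives forever must act linearly on high frequencies. It must then respect multiplication of functions, which forces it to come from $\Gamma$.

## 5 Applications: Balls and Spheres

**Theorem 3 (Rotations in Every Dimension).** *Let $G=SO(d)$ with $d\ge2$, let $k\ge3$, and let $L$ be sufficiently large.*

*(a) On the unit ball, the polyspectrum of order $k$ is complete if $\binom{k+1}2>d$ and incomplete if $\binom{k+1}2<d$. On $S^{d-1}$, it is complete if $\binom k2>d-1$ and incomplete if $\binom k2<d-1$.*

*(b) The bispectrum is complete on the ball exactly when $d\le5$, and on $S^{d-1}$ exactly when $d\le3$.*

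*(c) For $d\ge4$, the least number of channels that makes the bispectrum complete on $S^{d-1}$ lies between $L^{(d-4)/2}/C$ and $CL^{(d-4)/2}\log L$. For $d=4$ it is bounded.*

Channels on the sphere are the shells of [8]. Part (c) replaces their exponent $d-3$ with the optimal exponent $(d-4)/2$.

In these examples the criterion agrees with the global count $\dim X^k/G>\dim X$. That count is not sufficient in general.

**Proposition 1 (Counting Equations Is Not Enough).** *There is a homogeneous domain on which a signal has $\Theta(L^{52})$ coefficients and the bispectrum has $\Theta(L^{53})$ linearly independent coefficients, yet the bispectrum is incomplete for all large $L$.*

## 6 Applications: Multi-Reference Alignment

In multi-reference alignment, one observes copies of $f$ under independent uniform group elements, with Gaussian noise of variance $\sigma^2$. Fix the signal and let $\sigma\to\infty$. We use two known facts [6, 12]:

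- If the first $k$ moments determine a finite list of orbits, then $O(\sigma^{2k})$ observations recover that list to fixed accuracy and confidence.
- Two signals whose first $k-1$ moments agree cannot be distinguished from $o(\sigma^{2k})$ observations.

Applying Theorem 3(a) at orders $k$ and $k-1$ gives the following.

**Corollary 2 (Sample Complexity).** *Let $k\ge4$ and $\binom k2<d<\binom{k+1}2$. At every sufficiently large fixed bandlimit, recovering a generic signal on the $d$-dimensional ball up to $O(d)$ takes $\Theta(\sigma^{2k})$ observations.*

## 7 Conclusion

The selective disk bispectrum is one case of a general phenomenon. Once every type has a polynomial surplus of equations, a polyspectrum is complete, can be inverted recursively, and can be reduced to essentially one coefficient per unknown.

**Limitations.** The threshold $L_0$ comes from a stabilization argument and is not explicit. The results concern generic signals and connected groups, and they give no condition numbers. Linear size does not imply linear running time. When $D=\gamma$, we prove that $O(\log L)$ channels suffice, but we do not decide in general whether one does.

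## Appendix A. Proofs on the Growth of Multiplicities

The constant $C$ may change between occurrences. We use four standard facts.

**(F1)** Tensor products of finitely generated complex integral domains are finitely generated integral domains. Under a locally finite action of $G$, so are the invariants of a closed subgroup and the algebra spanned by highest weight vectors. The Cartan algebra $\mathcal C=\bigoplus_\pi V_\pi$, with product $V_\pi\otimes V_\rho\to V_{\pi+\rho}$, is a finitely generated integral domain [19].

**(F2)** Weyl's formula gives $d_\pi\asymp\prod_\beta(1+\langle\pi,\beta\rangle)$, where $\beta$ ranges over the $\nu$ positive coroots.

**(F3)** The nonnegative integer solutions of finitely many homogeneous integer linear equations and weak inequalities form a finitely generated semigroup (Gordan's lemma).

**(F4)** A finitely generated semigroup in $\mathbb Z^r$ contains every point of the group it generates that lies in its cone and sufficiently far from the relative boundary [20].

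The Hilbert function $h$ of a graded integral domain is monotone:

$$h(w+w')\ge h(w)\qquad\text{whenever }h(w')>0.\tag{1}$$

By (F1), there are finitely many *generating pairs* $(\ell_i,g_i)$, with $\ell_i\ge1$, such that $\pi$ occurs in degree $L$ exactly when $(L,\pi)$ is a sum of such pairs.

A *covariant* of type $\pi$ is an equivariant polynomial map $X^n\to V_\pi$. Put

$$M(\pi,L)=\dim(V_\pi\otimes R_L^{\otimes n})^G.$$

By (F1), $M$ is the Hilbert function of a finitely generated integral domain $\mathcal S$.

Call $\pi$ *$L$-admissible* if it occurs in degree $\lfloor7L/4\rfloor$. Splitting its sum of generating pairs gives $\pi=\pi'+\pi''$, with both parts occurring in degree at most $7L/8+C$. Since $V_\pi\subset V_{\pi'}\otimes V_{\pi''}$, for large $L$ we have

$$M(\pi,\lfloor0.9L\rfloor)>0\qquad\text{for every $L$-admissible }\pi.\tag{2}$$

**Lemma 1 (Doubling).** *Fix an integer $t\ge1$ and a lattice vector $v$. Then $M(tw+v)\le C_{t,v}M(w)$ whenever $M(w)>0$.*

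*Proof.* Let $x_i$ be nonzero homogeneous generators of $\mathcal S$, with degrees $z_i$. By Stanley decomposition [21], $\mathcal S$ has a basis that is a finite union of pieces of the form

$$x^u\cdot\{\text{all monomials in }x_i,\ i\in I\}.$$

Suppose the ratio tends to infinity along a sequence $w=\sum_ie_iz_i$. Pass to a subsequence on which each $e_i$ is constant or tends to infinity. Write $w=w^0+w'$ accordingly.

Let $F$ be the smallest face of the cone of the $z_i$ that contains those $z_i$ with $e_i\to\infty$. The distance from $w'$ to the relative boundary of $F$ tends to infinity. A supporting functional of $F$ is constant on $tw+v$. Hence monomials of degree $tw+v$ have bounded exponents on the generators outside $F$.

Sort the basis monomials of this degree by their piece, their exponents outside $F$, and their exponents modulo $2t$. A fixed fraction of them have the form $x^{u'}(x^e)^{2t}$, with one bounded $u'$ and with $e$ supported on generators in $F$. The corresponding $x^e$ are linearly independent. They have a common degree $w''=w'/2+O(1)$, so $M(w'')\ge M(tw+v)/C$.

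By (F4), $w'-w''=w'/2+O(1)$ eventually lies in the semigroup generated by the $z_i\in F$. Then (1) gives $M(w)\ge M(w'')$, a contradiction. ∎

**Lemma 2 (Number of Equations).** *For all $\pi$ and $L\ge1$, we have $M(\pi,L)\le CL^Dr_\pi$. If $L$ is large and $\pi$ is $L$-admissible, then also $M(\pi,L)\ge L^Dr_\pi/C$.*

*Proof.* The values of covariants at $x\in X^n$ fill $V_\pi^{G_x}$. To see this, approximate the map $gx\mapsto gv$ by polynomials and average over $G$.

Let $Y$ be the complex Zariski closure of $X^n$. By density, the values of covariants span at most $r_\pi$ dimensions at every point of $Y$. Fix a point $x\in X^n$ that is smooth on $Y$ and has stabilizer conjugate to $H$. The span at $x$ has dimension exactly $r_\pi$.

*Upper bound.* Cut $Y$ by an affine subspace through $x$ complementary to the tangent space of the orbit. The component $Z$ through $x$ has dimension $D$, and $G_{\mathbb C}Z$ is dense in $Y$. Thus a covariant is determined by its restriction to $Z$.

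Choose a linear map $V_\pi\to\mathbb C^{r_\pi}$ that is injective on the span of values at $x$. It remains injective on the span of values throughout a Zariski neighborhood of $x$. A covariant counted by $M(\pi,L)$ is therefore determined by $r_\pi$ polynomials of degree at most $nL$ on $Z$. Since $Z$ does not depend on $\pi$, the upper bound follows.

*Lower bound.* Choose coordinates on the weight lattice and a closed orthant containing $\pi$. By (F3), the monomials of $\mathcal S$ with type in that orthant are products of finitely many such monomials. A product of type $\pi$ contains at most $\|\pi\|_1\le CL$ factors of nonzero type. Factors of type zero are scalar functions, so deleting them cannot reduce the span at $x$.

Hence there are $r_\pi$ covariants of degree at most $CL$ that are independent at $x$. They are linearly independent over the ring of invariants.

Invariants separate $G$-orbits, so $D$ of them are algebraically independent on $X^n$. Multiplying by monomials in these gives $M(\pi,C_0L)\ge L^Dr_\pi$ for an integer constant $C_0$. Put $t=10C_0$. By (1), (2) and Lemma 1,

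$$M(\pi,C_0L)\le M(t\pi,tL)\le CM(\pi,L).\qquad∎$$

An occurring type has a nonzero covariant, so $r_\pi\ge1$. Thus $\bigoplus_tV_{t\pi}^H$ is a finitely generated graded integral domain with a nonzero part in degree one. It follows that $r_{t\pi}\asymp t^{q(\pi)}$, where $q(\pi)$ is the transcendence degree of its field $E_\pi$ of ratios of equal degree. By (F2), $d_{t\pi}\asymp t^{p(\pi)}$ for an integer $p(\pi)\le\nu$. Hence $\gamma(\pi)=p(\pi)-q(\pi)$.

**Lemma 3 (Uniformity in the Type).** *Every $L$-admissible type satisfies $d_\pi\le CL^\gamma r_\pi$.*

*Proof.* After reordering the generating pairs, write $\pi=\sum_{i\le s}e_ig_i$ with $2L\ge e_1\ge\dots\ge e_s\ge1$. Put $\pi_i=g_1+\dots+g_i$, $p_i=p(\pi_i)$ and $q_i=q(\pi_i)$, with $p_0=q_0=0$. By (F2),

$$d_\pi\asymp\prod_ie_i^{p_i-p_{i-1}}.$$

Multiplying numerators and denominators by powers of a nonzero vector in $V_{g_i}^H$ shows that $E_{\pi_{i-1}}\subset E_{\pi_i}$. Choose nested transcendence bases. Write the $q_i-q_{i-1}$ new elements with numerators and a common denominator in $V_{t_0\pi_i}^H$. One constant $t_0$ serves all of the finitely many orderings.

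For each $i$, take a monomial of degree $\lfloor e_i/(st_0)\rfloor$ in these numerators and this denominator. The products over $i$ are linearly independent, and there are at least $C^{-1}\prod_ie_i^{q_i-q_{i-1}}$ of them. They have a common type $\sum_ie_i'g_i$ with $e_i'\le e_i$. By (1), their number is at most $r_\pi$. With $e_{s+1}=1$, we obtain

$$\frac{d_\pi}{r_\pi}\le C\prod_i\left(\frac{e_i}{e_{i+1}}\right)^{p_i-q_i}\le Ce_1^\gamma.\qquad∎$$

## Appendix B. Proofs for the Marching Step

Let $Y_1,\dots,Y_n$ be unitary representations. Let $\Pi$ be the orthogonal projector onto $(V_\pi\otimes Y_1\otimes\dots\otimes Y_n)^G$, and assume $M'=\operatorname{tr}\Pi>0$. For $S\subset\{1,\dots,n\}$, let $\Pi_S$ be its partial trace over the $Y_i$ with $i\notin S$.

Let $a_\lambda$ be the multiplicity of $V_\lambda^*$ in $V_\pi\otimes\bigotimes_{i\in S}Y_i$. Let $a'_\lambda$ be that of $V_\lambda$ in $\bigotimes_{i\notin S}Y_i$. By Schur's lemma,

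$$\Pi_S\text{ has eigenvalues }a'_\lambda/d_\lambda\text{ with multiplicities }a_\lambda d_\lambda.\tag{3}$$

In particular, $\Pi_\emptyset=(M'/d_\pi)I$.

**Lemma 4 (Random Contraction).** *Suppose that, for every nonempty $S$, the eigenvalues of $\Pi_S$ exceeding $\eta^2M'/d_\pi$ sum to at most $\eta M'$. Then there are functionals $f_i$ on $Y_i$ for which the contractions of invariant tensors with $f_1\otimes\dots\otimes f_n$ span a subspace of $V_\pi$ of codimension at most $4^n\eta d_\pi$.*

*Proof.* Let $f_i=\langle w_i,\cdot\rangle$ for independent standard complex Gaussian vectors $w_i$. The span is the range of

$$Z=\operatorname{tr}_{Y_1,\dots,Y_n}\Big[\Pi\Big(I\otimes\bigotimes_iw_iw_i^*\Big)\Big].$$

Write $w_iw_i^*=I+\xi_i$. Then $Z=\sum_SZ_S(\Pi_S)$, where $Z_S$ contracts an operator against $\bigotimes_{i\in S}\xi_i$.

The entries of this tensor product are orthonormal random variables. Hence $\mathbb E\|Z_S(Q)\|_2^2=\|Q\|_2^2$ in the Hilbert–Schmidt norm. If $Q\succeq0$, expanding the $\xi_i$ also gives $\mathbb E\|Z_S(Q)\|_1\le2^{|S|}\operatorname{tr}Q$ in the trace norm.

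For nonempty $S$, split $\Pi_S=Q+Q'$ at the stated eigenvalue threshold. Then $\|Q\|_2^2\le\eta^2M'^2/d_\pi$ and $\operatorname{tr}Q'\le\eta M'$. Since $\|\cdot\|_1\le\sqrt{d_\pi}\|\cdot\|_2$ on $V_\pi$,

$$\mathbb E\|Z-(M'/d_\pi)I\|_1\le\sum_{S\ne\emptyset}(1+2^{|S|})\eta M'\le4^n\eta M'.$$

Each zero eigenvalue of $Z$ contributes $M'/d_\pi$ to this norm. ∎

**Lemma 5 (Spectral Bound).** *Take every $Y_i=R_L$. Let $M=M(\pi,L)>0$, $|S|=j\ge1$ and $0<\varepsilon<1$. The eigenvalues of $\Pi_S$ exceeding $C\varepsilon^{-\nu}(M/d_\pi)^{1-j/n}$ sum to at most $C\varepsilon M$.*

*Proof.* Let $\Sigma=\{\lambda:a_\lambda a'_\lambda>0\}$. Let $\bar a$, $\bar a'$ and $\bar d$ be the maxima of $a_\lambda$, $a'_\lambda$ and $d_\lambda$ on $\Sigma$.

By (F1), both multiplicities satisfy (1), jointly in $(\pi,L,\lambda)$. Translate $\Sigma$ by the sum of a maximizer of $a_\lambda$ and a maximizer of $a'_\lambda$. With Lemma 1, this gives

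$$|\Sigma|\,\bar a\,\bar a'\le M(3\pi,3L)\le CM.\tag{4}$$

Let $s_j$ be the von Neumann entropy of $\Pi_S/M$. By symmetry it depends only on $j$. Strong subadditivity [14] states that $s(ABC)+s(A)\le s(AB)+s(AC)$ for any three subsystems. It gives $s_{j+1}+s_{j-1}\le2s_j$. The endpoints are $s_0=\log d_\pi$ and $s_n=\log M$. Therefore

$$|\Sigma|\,\bar a\,\bar d\ge\operatorname{rank}\Pi_S\ge e^{s_j}\ge d_\pi^{1-j/n}M^{j/n}.\tag{5}$$

Dividing (4) by (5) yields $\bar a'/\bar d\le C(M/d_\pi)^{1-j/n}$. It remains to compare $d_\lambda$ with $\bar d$.

By (F1) and (F3), the triples $(\pi,L,\lambda)$ with $a_\lambda a'_\lambda>0$ form a finitely generated semigroup. So do the pairs of such triples with equal $(\pi,L)$. Decompose a pair into generators and exchange the two entries of one generator at a time. This joins any two elements of $\Sigma$ by a path in $\Sigma$ with bounded steps.

Fix a positive coroot $\beta$. Let $u=\max_\Sigma(1+\langle\lambda,\beta\rangle)$ and

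$$\Sigma_\beta=\{\lambda\in\Sigma:1+\langle\lambda,\beta\rangle\le\varepsilon u\}.$$

If this set is nonempty, then $\varepsilon u\ge1$. A path from it to a maximizer contains at least $1/(C\varepsilon)$ points whose pairings with $\beta$ are separated by at least $\varepsilon u$. The translates of $\Sigma_\beta$ by these points are disjoint. By monotonicity and Lemma 1,

$$\sum_{\lambda\in\Sigma_\beta}a_\lambda a'_\lambda\le C\varepsilon M(2\pi,2L)\le C\varepsilon M.$$

Outside $\bigcup_\beta\Sigma_\beta$, (F2) gives $d_\lambda\ge\varepsilon^\nu\bar d/C$. Now apply (3). ∎

Put $c_L=1$ if $D>\gamma$. Otherwise put $c_L=\lceil C_1L^\kappa\log L\rceil$, with $C_1$ large. The spaces $W_L=R_L^{\oplus c_L}$ are nested.

Decompose each $R_\ell\ominus R_{\ell-1}$ into irreducibles, in each channel, and call the pieces *summands*. A family of summands with sum $W$ *spans $\pi$* if, for some complex functional $f$ on $W$, the vectors

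$$(\mathrm{id}\otimes f^{\otimes j})(P),\qquad P\in(V_\pi\otimes W^{\otimes j})^G,\quad0\le j\le n,$$

span $V_\pi$. The same then holds for generic $f$.

**Proposition 2 (Marching).** *For all large $L$ and every $L$-admissible $\pi$, there are two disjoint families of summands of $W_L$ that each span $\pi$.*

*Proof.* For $\pi=0$, use empty families. Otherwise put $M=M(\pi,L)$ and $\delta=1/(n(\nu+2))$. Lemmas 2 and 3 give

$$M/d_\pi\ge L^{D-\gamma}/C.$$

We construct $2B$ *blocks* $(Y_1,\dots,Y_n)$, using no summand twice.

*Blocks when $D>\gamma$.* Put $T=L$ and fix an integer $B>\dim X/\delta$. Choose an integer linear functional $\phi$ that is nonzero on every nonzero $g_i$ and $g_i^*$. Fix a prime $q>(2Bn)^2$ dividing none of these values.

Write $\pi=\pi_0+g$, where $(\ell,g)$ is a generating pair, $g\ne0$, and $\pi_0$ is $L$-admissible. Put $L_*=(1+qn^2)\max_i\ell_i$. By (2) and Lemma 1, $M(\pi_0,L-L_*)\ge M/C$.

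Split this count according to the types $(\rho_1,\dots,\rho_n)$ in the $n$ slots. Each contribution is the product of the multiplicities of the $\rho_i$ with $\dim(V_{\pi_0}\otimes\bigotimes_iV_{\rho_i})^G$. Every factor satisfies (1). Some residue vector $(\phi(\rho_i))_i\in\mathbb F_q^n$ carries at least $M/C$ of the count.

The following moves do not decrease the count, and each raises the degree by $\ell$.

- Once, add $g$ to $\pi_0$ and add $g^*$ to slot 1 or slot 2. Choose the slot so that the first two residues differ.
- Repeatedly, add $g$ to one slot and $g^*$ to another.

Within degree $L$, these moves reach every residue vector in an affine subspace of $\mathbb F_q^n$. Each coordinate is nonconstant on this subspace, and no two coordinates agree identically. For $n=2$ the latter follows from the first move, and for $n\ge3$ from the second.

Choose $2B$ points of the subspace independently and uniformly. With positive probability, all $2Bn$ coordinates are distinct. For each chosen point, let $Y_i$ be the sum of the summands with its $i$th residue. Every resulting block has $M'\ge M/C$.

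*Blocks when $D\le\gamma$.* Let $T$ be a large constant and $B=\lceil C\log L\rceil$. Give each $Y_i$ its own $s=\lceil T^{1/n}L^\kappa\rceil$ channels. Then $M'=s^nM$.

*Rank of one block.* In both cases $M'/d_\pi\ge T/C$, and Lemma 5 holds for the block with $M'$ in place of $M$. In the first case this is because the multiplicities in (3) only decrease. In the second, they scale by $s^j$ and $s^{n-j}$.

Take $\varepsilon=T^{-\delta}$. The eigenvalue threshold is then at most $CT^{-2\delta}M'/d_\pi$. By Lemma 4, each block yields a subspace $E\subset V_\pi$ of codimension at most $\theta d_\pi$, where $\theta=CT^{-\delta}$. In the second case, choose $T$ so that $\theta\le1/5$.

*Full rank.* Rotating the functional on one block replaces $E$ by any translate $gE$, without affecting other blocks. For a subspace $\mathcal N$, let $\mathsf P_{\mathcal N}$ be its orthogonal projector. By Schur's lemma,

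$$\mathbb E_g\dim(\mathcal N\cap gE^\perp)\le\mathbb E_g\operatorname{tr}(\mathsf P_{\mathcal N}\,g\mathsf P_{E^\perp}g^{-1})\le\theta\dim\mathcal N.$$

Thus $B$ blocks leave codimension at most $\theta^Bd_\pi$. This is less than $1$, because $d_\pi\le\dim R_{2L}\le CL^{\dim X}$. The two halves of the $2B$ blocks give the two families. ∎

## Appendix C. Proofs for Theorems on Selective Polyspectra

### Proof of Theorems 1 and 2(b)

Let $L$ be large and put $\mathcal E=W_{L+1}\ominus W_L$. By Proposition 2, the contractions of invariant tensors in $\mathcal E\otimes W_L^{\otimes j}$, $j\le n$, span $\mathcal E$ for generic $f|_{W_L}$. Real tensors span these spaces of invariants. We can therefore select $\dim\mathcal E$ real coefficients

$$y_{L+1}=J_{L+1}(f|_{W_L})\,f|_{\mathcal E},\qquad\det J_{L+1}\not\equiv0.\tag{6}$$

It remains to prove completeness at one starting level.

**Step 1: Stabilization.** Treat the coordinates of $f$ as indeterminates. Let $K_L$ be the field they generate over $\mathbb C$ at level $L$. Let $F_L\subset K_L$ be generated by the polyspectrum of order $k$.

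Write $y=y_{L+1}$. By (6), $K_{L+1}=K_L(y)$, the entries of $y$ are algebraically independent over $K_L$, and $F_L(y)\subset F_{L+1}$. The transcendence degree of $K_L/F_L$ is therefore nonincreasing. Once it is constant, $F_{L+1}$ is algebraic over $F_L(y)$.

Let $\widetilde F_L$ be the algebraic closure of $F_L$ inside $K_L$. This is a finite extension of $F_L$. Relative algebraic closure commutes with adjoining indeterminates, so $\widetilde F_{L+1}=\widetilde F_L(y)$. Hence

$$[\widetilde F_L:F_L]=[\widetilde F_{L+1}:F_{L+1}]\,[F_{L+1}:F_L(y)].$$

These degrees also stabilize. Thus there is an $L_0$ with

$$F_L=F_{L_0}(y_{L_0+1},\dots,y_L)\qquad\text{for all }L\ge L_0.\tag{7}$$

Call a summand *low* if it lies in $W_{L_0}$, and *high* otherwise. Let $\Omega$ be an algebraic closure of $K_{L_0}$. Let $\tau$ be any automorphism of $\Omega$ fixing $F_{L_0}$.

By (6), the high coordinates and the selected $y$'s are two systems of indeterminates for the same field over $\Omega$. Extend $\tau$ to this field by fixing every $y$. By (7), $\tau$ fixes all coefficients of order at most $k$ at every level. Below, $f$ and all integrals are extended $\Omega$-linearly.

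**Step 2: Linearity.** We claim that every high summand $U$ has an invertible matrix $A_U$, with entries in $\Omega$, such that

$$\tau(f(u))=f(A_Uu)\qquad(u\in U).$$

Induct on the level, and let $U\subset W_{L+1}\ominus W_L$. Either family in Proposition 2 gives a vector of invariants $Jf|_U$. Here $J$ is invertible and depends only on the coordinates of that family. Since $\tau$ fixes this vector,

$$\tau(f|_U)=(\tau J)^{-1}J\,f|_U.$$

By induction, the entries of $(\tau J)^{-1}J$ are rational over $\Omega$ in the high coordinates of the family. The coordinates of $U$ are independent indeterminates over all earlier ones. The two families must therefore give the same matrix. They are disjoint, so its entries lie in $\Omega$. This proves the claim.

**Step 3: Multiplicativity.** Let $R^+$ be the sum of the high summands in the first channel. It is the orthogonal complement of $R_{L_0}$ in $R$. Put $A=\bigoplus_UA_U$ on $R^+$.

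For an invariant $P\in(R^+)^{\otimes j}$ with $j\le k$, the tensors $P$ and $A^{\otimes j}P$ define the same polynomial in the high coordinates. Consequently,

$$A^{\otimes j}P=P\quad\text{if $P$ is symmetric or lies in a tensor product of distinct summands.}\tag{8}$$

The form $\int uv\,d\mu$ is nondegenerate on $R^+\cap R_L$, because this space is closed under conjugation. Apply (8) to its dual tensor, and then to the tensor dual to $\int uvw\,d\mu$. This shows that $A$ preserves both forms.

Call $w\in R$ *far* if all of its types have sufficiently large norm. The threshold may depend on the other, fixed elements under discussion. Nonzero far elements exist, since all positive multiples of an occurring type occur. Multiplication by a fixed polynomial moves types by a bounded amount, and $A$ preserves types.

Let $u\in R^+$ and let $w$ be far. Both $uw$ and $(Au)(Aw)$ have only high components. For every $v\in R^+$,

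$$\int A(uw)\,Av\,d\mu=\int uwv\,d\mu=\int(Au)(Aw)\,Av\,d\mu.$$

Hence $A(uw)=(Au)(Aw)$.

Consider all $p\in R$ for which some $\alpha(p)\in R\otimes\Omega$ satisfies $A(pw)=\alpha(p)Aw$ for every far $w$. The element $\alpha(p)$ is unique, because $R\otimes\Omega$ is an integral domain. These $p$ form a subalgebra containing $R^+$. On it, $\alpha$ is a homomorphism extending $A$.

This subalgebra is all of $R$. Otherwise some nonzero $p\in R_{L_0}$ would satisfy $\int puv\,d\mu=0$ for all $u,v\in R^+$. Taking $u\ne0$ far and $v=\overline{pu}$ contradicts this.

**Step 4: Identifying $\alpha$.** Fix a nonzero occurring type $\rho$. For positive integers $t_{ij}$ with $1\le i<j\le k$, put

$$\rho_i=\sum_{j>i}t_{ij}\rho+\sum_{j<i}t_{ji}\rho^*.$$

Multiplying powers of the invariant pairings in $\mathcal C^{\otimes k}$ gives a nonzero invariant in $\bigotimes_iV_{\rho_i}$. Each $\rho_i$ occurs, so this invariant can be realized as an element $Q\in R^{\otimes k}$. Since $k\ge3$, generic $t_{ij}$ make the $\rho_i$ nonzero and distinct. Scaling makes them arbitrarily large and far apart.

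Given $P\in(R^{\otimes k})^G$, choose this scale large. Every component of $Q$ and of $PQ$ then lies in a tensor product of distinct high summands. By (8), $\alpha^{\otimes k}$ fixes both. Cancelling $Q$ shows that it fixes $P$.

In particular, for the coordinate functions $x_i$,

$$\sum_i\alpha(x_i)\otimes\alpha(x_i)=\sum_ix_i\otimes x_i.$$

The $x_i$ are linearly independent, so the $\alpha(x_i)$ span the same space. It follows that $\alpha(p)=p\circ a$ for some $a\in O(N,\Omega)$.

Let $\boldsymbol\Gamma$ be the algebraic group of orthogonal matrices that preserve the ideal of $X$ and fix $(R^{\otimes k})^G$. Then $a\in\boldsymbol\Gamma(\Omega)$. This group is defined over $\mathbb R$. Its real points form $\Gamma$, because invariants separate compact group orbits.

Its complex points are closed under conjugation and inversion, and hence under adjoints. A self-adjoint complex algebraic group is the complexification of its unitary subgroup [22]. Here that subgroup is $\Gamma$. By the Nullstellensatz, every $\Gamma$-invariant polynomial in the signal is therefore also invariant under $a$.

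**Step 5: The low frequencies.** We show that $\tau(f(p))=f(\alpha(p))$ on each low summand $U$, in each channel. If $U$ is trivial, both sides equal $f(p)$.

Otherwise let $U$ have type $\rho\ne0$ and basis $(p_i)$. For large $t$, choose summands $U_1,U_2\subset R^+$ of types $t\rho$ and $((t+1)\rho)^*$. They are distinct. There is a nonzero invariant

$$\sum_ip_i\otimes Q_i\in U\otimes U_1\otimes U_2.$$

The $Q_i$ are linearly independent, by irreducibility of $U$. The coefficient defined by this tensor is fixed by $\tau$, and the tensor is fixed by $\alpha^{\otimes3}$. Thus

$$\sum_i\tau(f(p_i))\,A^{\otimes2}Q_i=\sum_if(p_i)\,Q_i=\sum_if(\alpha(p_i))\,A^{\otimes2}Q_i.$$

Comparing coefficients proves the assertion.

It follows that $\tau$ fixes every $\Gamma$-invariant polynomial $\varphi$ at level $L_0$. Since $\tau$ was arbitrary, Galois theory gives $\varphi\in F_{L_0}$. So there is a polynomial identity

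$$\varphi\cdot h_1(b)=h_2(b),\qquad h_1(b)\not\equiv0,$$

where $b$ lists a basis of the polyspectrum coefficients at level $L_0$.

Apply this to finitely many generators of the $\Gamma$-invariant polynomials. For generic $f$, any $f'$ with $b(f')=b(f)$ has the same values of these generators. They separate real $\Gamma$-orbits, so $f'\in\Gamma f$ at level $L_0$.

Now select $b$ together with $y_{L_0+1},\dots,y_L$. After aligning $f'$ with $f$ by an element of $\Gamma$, equation (6) forces equality at every later level. Any channels beyond $c_L$ are recovered by one more application of Proposition 2. The selection has $m+O(1)$ entries. ∎

### Proof of Theorem 2(a)

Let $U$ be a summand of type $\pi$ in $W=R_L^{\oplus c}$. The gradient of $b_P$ with respect to $f|_U$ is a contraction of an invariant in $U\otimes\operatorname{Sym}^jW$, for some $j\le n$. At every signal, the Jacobian of the polyspectrum therefore has nullity at least

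$$d_\pi-\sum_{j\le n}\dim(V_\pi\otimes\operatorname{Sym}^jW)^G.\tag{9}$$

Since $R_L$ contains the constants, the sum is at most $kc^nM(\pi,L)$.

Choose $\pi_1$ with $\gamma(\pi_1)=\gamma$, occurring in degree $\ell$. Take $\pi=\lfloor L/\ell\rfloor\pi_1$. By Lemma 2, the sum is at most $Cc^nL^{D-\gamma}d_\pi$. For a suitable constant in the hypothesis, this is at most $d_\pi/2$.

As $\gamma\ge D\ge1$, the nullity tends to infinity with $L$. At real signals the real and complex nullities agree. By the constant rank theorem, the fiber through a generic signal has dimension greater than $\dim\Gamma$. ∎

## Appendix D. Proofs for the Applications

**Proof of Corollary 1.** Having a finite stabilizer is a Zariski-open condition, so $H$ is finite for $k=3$. The ring $\bigoplus_tV_{t\pi}$ is then a finite module over its $H$-invariants. Hence $\gamma=0<D$.

For a torus, $H$ fixes a Zariski-dense set and is therefore trivial. For $SO(3)$ or $SU(2)$, the stabilizer algebra of a non-fixed point $x$ has dimension at most one. It meets a suitable conjugate trivially, so some pair $(x,gx)$ has finite stabilizer. ∎

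**Proof of Theorem 3.** *(a)* If $k\ge d$, then $H$ is trivial and $\gamma=0$. Both inequalities for completeness also hold.

Suppose $k<d$. Then $H=SO(d-n)$. The occurring types are the spaces of harmonic polynomials of degree $t$, with dimension $\asymp t^{d-2}$. The $H$-invariant polynomials are generated by $x_1,\dots,x_n$ and $|x|^2$. The $H$-fixed harmonics therefore have dimension $\binom{t+n-1}{n-1}$, and $\gamma=d-k$.

Gram matrices give $D=\binom k2$ on the ball and $D=\binom{k-1}2$ on the sphere. Thus $D-\gamma$ equals $\binom{k+1}2-d$ and $\binom k2-(d-1)$, respectively. Apply Theorems 1 and 2(a).

*(b)* Only $S^3$ and the six-dimensional ball remain. Apply (9) to the harmonics of degree $L$. The terms with $j\le1$ contribute $1$.

On $S^3$, this representation is $\operatorname{Sym}^L\mathbb C^2\otimes\operatorname{Sym}^L\mathbb C^2$ for $SU(2)\times SU(2)$. It has dimension $(L+1)^2$. Tensor products of two such representations are multiplicity-free, so the term $j=2$ is at most $\binom{L+2}2$.

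On the six-dimensional ball, $d_\pi\sim L^4/12$. By the first fundamental theorem of invariant theory, covariants of $(x,y)$ are spanned by the harmonic projections, in $z$, of

$$|x|^{2e_1}|y|^{2e_2}\langle x,y\rangle^{e_3}\langle x,z\rangle^i\langle y,z\rangle^{L-i}.$$

The bandlimit forces $e_1+e_2+e_3\le L/2$. There are at most $(1+o(1))L^4/48$ such expressions. In both cases the nullity tends to infinity.

*(c)* Theorem 2 applies with $\kappa=(d-4)/2$. For $d=4$, each block in Proposition 2 uses boundedly many channels. It suffices to show that $B=4$ works there, since Appendix C then applies with constant $c_L$.

Let $\mathcal N$ be the annihilator of the subspace supplied by one block. It lies in a representation $\operatorname{Sym}^\ell\mathbb C^2\otimes\operatorname{Sym}^\ell\mathbb C^2$, and it has dimension at most $(\ell+1)^2/5$.

By Borel's fixed point theorem, the closure of its $SL_2\times SL_2$ orbit in the Grassmannian contains a Borel-stable subspace. The weights of that subspace form a Young diagram in an $(\ell+1)\times(\ell+1)$ square. Weyl group elements produce the four reflections of this diagram.

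A cell common to all four would force the diagram to fill at least a quarter of the square. So these four subspaces have zero intersection. This condition is open, and it therefore holds for four translates of $\mathcal N$. Translating the complex functionals on four identical blocks accordingly gives full rank. ∎

The finitely many bandlimits below $L_0$ need only boundedly many shells by [8, Theorem 2.1]. So for $SO(4)$, one constant serves every bandlimit.

**Proof of Proposition 1.** Let $G=U(7)\times SO(20)$. Let $X$ be the product of $S^{19}$ with the manifold of orthonormal 3-frames in $\mathbb C^7$. Then

$$\dim X=33+19=52,\qquad\dim X^3/G=(99-49)+3=53.$$

These dimensions give the stated growth rates.

Two generic frames span a complex hyperplane. Hence $H=U(1)\times SO(18)$ and $D=(66-48)+1=19$.

The type $V_\pi=\bigwedge^3\mathbb C^7\otimes\mathbb C^{20}$ occurs, through the $3\times3$ minors of a frame. The Cartan powers of its first factor form the Plücker ring of $\mathrm{Gr}(3,7)$, a Grassmannian of dimension $12$. Their $U(1)$-fixed parts form the Plücker ring of $\mathrm{Gr}(3,6)$, a Grassmannian of dimension $9$. Together with the computation for the sphere, this gives

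$$d_{t\pi}\asymp t^{12+18},\qquad r_{t\pi}\asymp t^{9+1}.$$

Therefore $\gamma\ge20>D$, and Theorem 2(a) applies. ∎
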